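# Data-Driven Incremental GAS Certificate of Dithered Homogeneous Networks: Space Filling in Place of Lipschitz Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks whether incremental global asymptotic stability (δ-GAS) of an unknown network can be certified from finitely many noisy experiments when nothing is known about its derivatives. We consider continuous-time networks of bounded degree whose subsystems are homogeneous of degree one. A small dither, proportional to the size of the state, is added to every argument of every subsystem.

For one explicit periodic dither, a space-filling sum of square waves, we prove that averaging holds in the *Lipschitz norm*. This is true for all Borel dynamics of this class with linear growth, uniformly in the network size. The result yields a deterministic, global, compositional δ-GAS certificate for the dithered network. The certificate requires a growth bound, but neither a Lipschitz constant nor continuity, and the number of experiments does not depend on the number of subsystems. It succeeds at arbitrarily small relative amplitude whenever the undithered network is Lipschitz and has a compositional certificate of the same form.

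We also prove that space filling is necessary. If the direction of the dithered argument is not absolutely continuously distributed, no sound method can certify δ-GAS for all small periods from finitely many noisy data, even for $\dot x=-x$ and with a known, sufficiently large Lipschitz bound. The space-filling dither has unbounded bandwidth. When a Lipschitz bound is known, a piecewise constant random dither gives the same certificate in mean square.

## 1 Introduction

Incremental stability requires any two trajectories of a system to approach each other, with a bound that depends only on their initial distance (Angeli 2002). It underlies synchronization, observer design and the construction of symbolic models. Since large networks seldom come with accurate models, one would like to establish it directly from measurements, one subsystem at a time.

Zaker, Angeli and Lavaei (2025) formulate this goal in a strong form. They seek a certificate that is global, holds with certainty, tolerates bounded noise, and has a sample complexity set by the subsystem dimension. They use degree-one homogeneity to reduce the state space to a sphere, and small-gain reasoning to assemble incremental input-to-state stability (δ-ISS) Lyapunov functions of the subsystems. A Lipschitz constant, assumed or estimated, is used to pass from the samples to the whole sphere.

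The last step meets a basic obstacle. Samples constrain the values of the dynamics, whereas δ-GAS constrains their difference quotients at all scales. A perturbation far below the noise level can destroy δ-GAS while respecting the assumed Lipschitz bound. We show that a dither can remove this obstacle, together with the need for a Lipschitz constant, and we show what such a dither must look like.

**State of the art.** Data-driven certificates with formal guarantees usually rest on a chance constraint, on Lipschitz continuity, or on a parametrized model class; see the survey by Samari et al. (2026). The use of dither to smooth a scalar nonlinearity is classical. Zames and Shneydor (1976, 1977) analyzed it in feedback loops, and Iannelli et al. (2006) proved averaging theorems for discontinuous scalar nonlinearities. Recent work on extremum seeking develops averaging for nonsmooth multivariable systems (Abdelfattah, Eisa and Stechlinski 2026; Williams 2026). Closeness to an averaged trajectory, however, does not control two trajectories whose distance is smaller than the averaging error.

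The closest analytical work concerns regularization by noise. Catellier and Gubinelli (2016) showed that adding a sufficiently irregular path gives an ill-posed differential equation a regular flow. Harang and Perkowski (2020) and Galeati and Gubinelli (2020) developed this theory further. Lemma 3.1 below is a dyadic instance of their sewing argument, applied to a Lebesgue-type digit-interleaving curve. Our necessity proof rests on the structure theorem of De Philippis and Rindler (2016). To our knowledge, these ideas have not been used to certify incremental stability, and space filling has not been shown to be necessary for that purpose.

**Original contribution.** We prove the following for continuous-time homogeneous networks of bounded degree.

1. Under an explicit space-filling dither of period $\tau$, the period map is $\mathrm{id}+\tau\bar f+O(\tau^2)$ in the Lipschitz seminorm, where $\bar f$ is the averaged field. The dynamics need only be Borel with linear growth, and the constant is independent of the network size (Theorem 3.2).
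2. Finitely many noisy transitions give a compositional δ-GAS certificate for the dithered network (Theorem 5.1). The test succeeds whenever a Lipschitz undithered network has a model-based certificate of the same form (Theorem 5.2).
3. A periodic dither can support such a certificate, valid for all small periods, only if it spreads directions in an absolutely continuous way (Theorem 6.2 and Corollary 6.3). This excludes the undithered case and, for three or more arguments, every dither of bounded variation.
4. With a known Lipschitz bound, a random dither that switches once per period gives the certificate in mean square (Theorem 7.1).

The guarantees concern the network operating with the dither, which must reach all arguments of each subsystem. Our constants are explicit but very conservative.

## 2 Problem Description

### 2.1 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\mathrm{Lip}$ for the Lipschitz seminorm, and $\mathbf e_j$ for the standard basis vectors. The class $\mathcal{KL}$ has its usual meaning. Solutions are absolutely continuous and satisfy their equation almost everywhere. Homogeneity always refers to positive scalings.

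### 2.2 Dithered Homogeneous Networks

**Definition 2.1.** A network consists of $M$ subsystems
$$\dot x_i=f_i(z_i),\qquad z_i=C_ix=[x_i;w_i]\in\mathbb R^m,\quad m\ge2,$$
where $x=[x_1;\dots;x_M]\in\mathbb R^n$ and the internal input $w_i$ lists distinct state coordinates of other subsystems. Each $f_i$ is Borel, homogeneous of degree one, and satisfies
$$\|f_i(z)\|\le K\|z\|.$$
The maps $f_i$ are unknown. The constant $K>0$ and the matrices $C_i$ are known.

A common dimension $m$ is assumed only to lighten the notation. Let $N_i\ni i$ be the set of subsystems that contribute to $z_i$, so that $|N_i|\le m$. Assume that each $j$ lies in at most $\Delta$ of these sets. Draw an edge $j\to i$ when $j\in N_i$, and let $\mathrm{dist}(j,i)\in\mathbb N\cup\{\infty\}$ be the directed distance. Define
$$\kappa=\sqrt{2\Delta},\qquad \lambda=\kappa\sqrt m\ge2,\qquad r_i(x)=\max_j\kappa^{-\mathrm{dist}(j,i)}\|x_j\|.$$
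The envelope $r_i(x)$ measures the size of the state near subsystem $i$.

**Lemma 2.2.** (a) For all $x,x'$ and $j\in N_i$,
$$r_j(x)\le\kappa r_i(x),\quad \|C_ix\|\le\lambda r_i(x),\quad |r_i(x)-r_i(x')|\le r_i(x-x'),\quad \sum_i r_i(x)^2\le2\|x\|^2 .$$
(b) Let $A,\beta_i,\varrho_i$ be finite and nonnegative, with $\varrho_j\le\kappa\varrho_i$ for $j\in N_i$. If $\beta_i\le A\varrho_i+(2\kappa)^{-1}\max_{j\in N_i}\beta_j$ for all $i$, then $\beta_i\le2A\varrho_i$.

**Proof.** The first inequality follows from $\mathrm{dist}(l,i)\le\mathrm{dist}(l,j)+1$. It implies the second because $\|x_j\|\le r_j(x)$. The third holds because $r_i$ is a seminorm. At most $\Delta^k$ nodes lie at distance $k$ from a given node, and $\sum_k\Delta^k\kappa^{-2k}=2$, which gives the fourth.

For (b), iterating the hypothesis $k$ times gives $\beta_i\le A\varrho_i\sum_{l<k}2^{-l}+(2\kappa)^{-k}\max_j\beta_j$. Let $k\to\infty$. ∎

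**Definition 2.3.** A *dither* is a Borel, 1-periodic, zero-mean signal $\omega:\mathbb R\to\mathbb R^m$ with $\|\omega\|\le1$. The *dithered network* with relative amplitude $a\in(0,1]$ and period $\tau>0$ is
$$\dot x_i=f_i\big(z_i+\rho_i\,\omega(t/\tau)\big),\qquad \rho_i=a\,r_i(x(k\tau))\ \text{ for } t\in[k\tau,(k+1)\tau).\tag{2.1}$$
It is *δ-GAS* if solutions exist on $[0,\infty)$ from every initial state and, for some $\beta\in\mathcal{KL}$, any two of them satisfy
$$\|x(t)-x'(t)\|\le\beta(\|x(0)-x'(0)\|,t).$$

The injected signal vanishes at the origin. When solutions are unique, the period map $F:x(0)\mapsto x(\tau)$ is a discrete-time homogeneous system of degree one. Scaling a pair of initial states to unit distance shows that δ-GAS implies
$$\mathrm{Lip}(F^k)\le\beta(1,0)\quad\text{for all }k.\tag{2.2}$$

We use the following constants, none of which depends on $M$:
$$D=2m,\qquad R=\lambda/a+1,\qquad B=K(R+2),\qquad H=\lambda BD .$$

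## 3 Incremental Averaging under a Space-Filling Dither

Let $\mathsf r_l(s)=\pm1$ according as the $l$-th binary digit of $s \bmod 1$ is $1$ or $0$. Each $\mathsf r_l$ is a square wave. In Sections 3–5, the dither is
$$\omega_j(s)=\frac1{2\sqrt m}\sum_{k\ge0}2^{-k-1}\big(\mathsf r_{kD+j}(s)+\mathsf r_{kD+m+j}(s)\big),\qquad j=1,\dots,m.\tag{3.1}$$
Let $\xi$ have the law of $\omega(s)$ for $s$ uniform on $[0,1]$. Since binary digits are independent, $\xi$ is the sum of two independent vectors, each uniform on $[-\frac1{2\sqrt m},\frac1{2\sqrt m}]^m$.

A *$k$-interval* is a dyadic interval $J\subset[0,1]$ of length $2^{-kD}$. We denote its left endpoint by $s_J$. The first $kD$ digits are constant on $J$. Hence the law of $\omega$ on $J$ is that of $c_J+2^{-k}\xi$ for some vector $c_J$.

Shifting the uniform density on the above cube by $p$ changes it by at most $2\sqrt m\sum_j|p_j|\le D\|p\|$ in $L^1$. Let $g$ be Borel with $\|g\|\le B$, and put $g_k(u)=\mathbb E\,g(u+2^{-k}\xi)$. Applying one difference to each of the two cubes gives
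$$\begin{aligned}\|g_k(u+p)-g_k(u)\|&\le BD\,2^k\|p\|,\\ \|g_k(u+p+p')-g_k(u+p)-g_k(u+p')+g_k(u)\|&\le BD^2\,4^k\|p\|\|p'\|.\end{aligned}\tag{3.2}$$
In particular, $g_0$ has a $BD^2$-Lipschitz Jacobian.

Set $\theta=2^{1-D}\le1/8$. For a continuous path $q$ on $[0,1]$, define
$$[q]=\sup_{k\ge0}\ \sup_{J\ k\text{-interval}}\ \sup_{s\in J}\ \theta^{-k}\|q(s)-q(s_J)\|,\qquad \langle q\rangle=\|q(0)\|+[q].$$
Then $\sup\|q\|\le\langle q\rangle$ and $[q]\le\mathrm{Lip}(q)$. The next lemma shows that the smoothing (3.2) survives a slow drift of the argument.

**Lemma 3.1.** Let $g$ be Borel with $\|g\|\le B$. Let $u,u':[0,1]\to\mathbb R^m$ be $v$-Lipschitz with $Dv\le1$, and set $q=u-u'$. Define
$$I_u(s)=\int_0^sg(u(t)+\omega(t))\,dt,\qquad \mathcal E_u=I_u(1)-g_0(u(0)).$$
Then
$$\|\mathcal E_u\|\le3BDv,\tag{3.3}$$
$$\|\mathcal E_u-\mathcal E_{u'}\|\le BD\big(3[q]+6Dv\langle q\rangle\big),\tag{3.4}$$
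$$[I_u-I_{u'}]\le23BD\langle q\rangle.\tag{3.5}$$

**Proof.** Fix a $k$-interval $J$. For $l\ge k$, freeze $u$ on the $l$-intervals $J'\subset J$:
$$W_l(u)=\sum_{J'}\int_{J'}g(u(s_{J'})+\omega(s))\,ds .$$
Thus $W_k(u)=|J|\,g_k(u(s_J)+c_J)$. Summing over the $(l+1)$-intervals $J''\subset J$, each with parent $J'$, we have
$$W_{l+1}(u)-W_l(u)=\sum_{J''}|J''|\Big(g_{l+1}(u(s_{J''})+c_{J''})-g_{l+1}(u(s_{J'})+c_{J''})\Big).\tag{3.6}$$
Since $\|u(s_{J''})-u(s_{J'})\|\le v2^{-lD}$, (3.2) bounds this by $2|J|BDv\,\theta^l$.

Each $W_l(u)$ is the integral of $g$ against a finite measure that does not depend on $g$. The last bound holds for all Borel $g$ bounded by $B$, so these measures converge in total variation. Testing with continuous $g$ identifies the limit as the occupation measure of $u+\omega$ on $J$. Therefore $W_l(u)\to\int_Jg(u+\omega)$ for every bounded Borel $g$. Summing over $l\ge0$ with $J=[0,1]$ proves (3.3).

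Next, subtract from (3.6) the same identity for $u'$. For any four points, adding and subtracting $g_{l+1}(p_0'+p_1-p_0)$ and using (3.2) gives
$$\begin{aligned}&\|g_{l+1}(p_1)-g_{l+1}(p_0)-g_{l+1}(p_1')+g_{l+1}(p_0')\|\\&\quad\le BD2^{l+1}\|(p_1-p_0)-(p_1'-p_0')\|+BD^24^{l+1}\|p_1-p_0\|\|p_0-p_0'\|.\end{aligned}$$
The difference of the two identities is therefore at most
$$|J|BD\,(2\theta)^l\big(2[q]+4Dv\langle q\rangle\big).$$
Since $2\theta\le1/4$, the sum over $l\ge k$ is at most $|J|BD(3[q]+6Dv\langle q\rangle)$. For $k=0$ this is (3.4).

We also have $\|W_k(u)-W_k(u')\|\le|J|BD2^k\langle q\rangle$ and $|J|2^k=\theta^k$. Hence
$$\Big\|\int_J\big(g(u+\omega)-g(u'+\omega)\big)\Big\|\le10BD\,\theta^k\langle q\rangle .$$
For $s\in J$, the interval $[s_J,s]$ is, up to a null set, a disjoint union of at most $2^D$ intervals of each generation $l>k$. Since $2^D\sum_{l>k}\theta^l\le\frac{16}7\theta^k$, we obtain (3.5). ∎

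We now define the averaged network by
$$\bar g_i(u)=\mathbb E f_i(u+\xi),\qquad \Phi_i(z,\rho)=\mathbb Ef_i(z+\rho\xi),\qquad \bar f_i(x)=\Phi_i(C_ix,a\,r_i(x)).$$
By homogeneity, $\Phi_i(z,\rho)=\rho\,\bar g_i(z/\rho)$ for $\rho>0$.

Call a state $x$ and amplitudes $\rho_1,\dots,\rho_M\ge0$ *admissible* if $\|C_ix\|\le R\rho_i$ and $\rho_j\le\kappa\rho_i$ for all $i$ and $j\in N_i$. By Lemma 2.2, the amplitudes in (2.1) are admissible.

**Theorem 3.2.** Let $\tau H\le1/46$.

(a) For admissible $(x,\rho)$, the equations $\dot x_i=f_i(z_i+\rho_i\omega(t/\tau))$ have exactly one solution on $[0,\tau]$ starting at $x$. It satisfies
$$\big\|\tau^{-1}(x_i(\tau)-x_i)-\Phi_i(C_ix,\rho_i)\big\|\le3\tau HB\rho_i.\tag{3.7}$$

(b) The period map of (2.1) has the form $F(x)=x+\tau\bar f(x)+\tau E(x)$, where
$$\mathrm{Lip}(E)\le450\,\tau H^2.\tag{3.8}$$
Moreover, two solutions of (2.1) with initial difference $e$ satisfy
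$$\|x(t)-x'(t)-e\|\le133\,\tau H\|e\|,\qquad t\in[0,\tau].\tag{3.9}$$

**Proof.** We use the time $s=t/\tau$ and put $v=\tau\lambda B$, so that $Dv=\tau H$. Let $g_i$ equal $f_i$ on the closed ball of radius $R+2$ and zero elsewhere. Then $\|g_i\|\le B$. Set $u_i=z_i/\rho_i$ if $\rho_i>0$, and $u_i=0$ otherwise. With $I$ and $\mathcal E$ formed from $g_i$, consider
$$x_i(s)=x_i(0)+\tau\rho_iI_{u_i}(s).\tag{3.10}$$

*Existence and uniqueness.* Consider the paths that start at $x$ and satisfy $\mathrm{Lip}(x_i)\le\tau B\rho_i$. They form a complete metric space under $\max_i[x_i-\tilde x_i]$. By admissibility, each such path has $\mathrm{Lip}(u_i)\le v$ and $z_i=\rho_iu_i$. The right side of (3.10) maps this space to itself. By (3.5), its Lipschitz constant is at most
$$23\tau BD\sqrt m=23\tau H/\kappa\le(2\kappa)^{-1}.$$
Thus (3.10) has a unique solution. Since $\|u_i\|\le R+v<R+1$, the truncation is inactive, and by homogeneity this path solves the original equations.

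Conversely, take any solution of the original equations. The subsystems with $\rho_i=0$ start at zero and receive input only from one another. They remain at zero by the growth bound and Grönwall's inequality. As long as all $\|u_i\|\le R+1$, the solution satisfies (3.10), and hence $\|u_i\|\le R+v$. By continuity, it satisfies (3.10) on the whole period. This proves uniqueness, and (3.7) follows from (3.3).

*Increments.* Take two solutions of (2.1) with initial difference $e$. Put
$$\varrho_i=r_i(e),\qquad \beta_i=[x_i-x_i'],\qquad q_i=u_i-u_i'.$$
We have $|\rho_i-\rho_i'|\le a\varrho_i$ and $\|u_i'(0)\|\le\lambda/a$. The identity $\rho_iq_i=(z_i-z_i')-(\rho_i-\rho_i')u_i'$ then gives
$$\rho_i\|q_i(0)\|\le2\lambda\varrho_i,\qquad \rho_i[q_i]\le\sqrt m\max_{j\in N_i}\beta_j+v\varrho_i.\tag{3.11}$$
Write $\rho_iI_{u_i}-\rho_i'I_{u_i'}=\rho_i(I_{u_i}-I_{u_i'})+(\rho_i-\rho_i')I_{u_i'}$. From (3.5), (3.10) and (3.11),
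$$\beta_i\le23\tau BD\rho_i\langle q_i\rangle+\tau B\varrho_i\le47\tau H\varrho_i+(2\kappa)^{-1}\max_{j\in N_i}\beta_j .$$
Here we used $\lambda\ge2$, $D\ge4$ and $v\le1/184$. Lemma 2.2(b) gives $\beta_i\le94\tau H\varrho_i$. Since $\sum_i\varrho_i^2\le2\|e\|^2$, this proves (3.9).

Substituting in (3.11) yields $\rho_i[q_i]\le95\tau H\lambda\varrho_i$ and $\rho_i\langle q_i\rangle\le5\lambda\varrho_i$. Finally, $E_i(x)=\rho_i\mathcal E_{u_i}$, so (3.3) and (3.4) give
$$\|E_i(x)-E_i(x')\|\le BD(285+30)\tau H\lambda\varrho_i+3B\tau H\varrho_i\le316\,\tau H^2\varrho_i .$$
Summing squares proves (3.8). ∎

Because (3.8) is a Lipschitz estimate, it transfers incremental Lyapunov inequalities with no residual term.

**Corollary 3.3.** Let $V:\mathbb R^n\to\mathbb R$ have a $\Lambda$-Lipschitz gradient, with $V(0)=0$ and $V(e)\ge\alpha\|e\|^2$ for some $\alpha>0$. Suppose that, for some $\sigma>0$,
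$$\nabla V(x-x')^\top\big(\bar f(x)-\bar f(x')\big)\le-\sigma\|x-x'\|^2\quad\text{for all }x,x'.\tag{3.12}$$
Then (2.1) is δ-GAS for every
$$\tau\le\tau_0:=\min\Big\{\frac1{46H},\ \frac{\sigma}{2\cdot10^4\Lambda H^2}\Big\},$$
and
$$\|x(t)-x'(t)\|\le5\sqrt{\Lambda/\alpha}\ \exp\!\big(-\sigma t/(2\Lambda)\big)\,\|x(0)-x'(0)\|.\tag{3.13}$$

**Proof.** Since $\nabla V(0)=0$, we have $\|\nabla V(e)\|\le\Lambda\|e\|$ and $V(e)\le\frac\Lambda2\|e\|^2$. Put $e=x-x'$ and $e^+=F(x)-F(x')$. By (3.8) and (3.9),
$$\begin{aligned}V(e^+)&\le V(e)+\nabla V(e)^\top(e^+-e)+\tfrac\Lambda2\|e^+-e\|^2\\&\le V(e)-\tau\big(\sigma-10^4\Lambda\tau H^2\big)\|e\|^2\ \le\ (1-\tau\sigma/\Lambda)V(e).\end{aligned}\tag{3.14}$$
In particular, $\tau\sigma\le\Lambda$. Iterating gives $\|e(k\tau)\|^2\le\frac\Lambda{2\alpha}\exp(-\sigma k\tau/\Lambda)\|e(0)\|^2$. By (3.9), the distance grows by at most a factor of $4$ within a period. Since $4\exp(1/2)/\sqrt2<5$, (3.13) follows. ∎

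## 4 Data-Driven Construction of δ-ISS Lyapunov Functions

By (3.2), the Jacobian $A_i(u)$ of $\bar g_i$ is $BD^2$-Lipschitz on the ball of radius $R$. This bound depends on the unknown dynamics only through $K$. We use it to learn the Jacobian from data.

Fix $h\in(0,1]$, and let $\mathcal U$ be a maximal $h$-separated subset of the ball $\|u\|\le\lambda/a$. Every point of that ball lies within $h$ of $\mathcal U$, and $|\mathcal U|\le(1+2\lambda/(ah))^m$.

An *experiment* on subsystem $i$ at a point $u$ with $\|u\|\le R$ proceeds as follows. Set $z_i(0)=\rho u$ and all other coordinates to zero. Apply the dither for one period $\tau_e$, with the same amplitude $\rho$ at every subsystem. Record $\hat x_i=x_i(\tau_e)+\varsigma$, where the noise $\varsigma$ is arbitrary with $\|\varsigma\|\le\mathsf d$.

**Assumption 4.1.** The experiments satisfy $\tau_eH\le1/46$ and
$$3\tau_eHB+\frac{\mathsf d}{\tau_e\rho}\le\frac{BD^2h^2}4 .$$

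For any $\mathsf d$, this can be arranged by taking first $\tau_e$ small and then $\rho$ large. If $\rho$ is limited, it is a bound on the tolerable noise.

The initial condition is admissible. By (3.7), the estimate $\hat g_i(u)=(\hat x_i-x_i(0))/(\tau_e\rho)$ therefore satisfies
$$\|\hat g_i(u)-\bar g_i(u)\|\le BD^2h^2/4.\tag{4.1}$$
We perform experiments at $u,\ u+h\mathbf e_1,\dots,u+h\mathbf e_m$ for each $u\in\mathcal U$. Let $\hat A_i(u)$ be the matrix with columns $(\hat g_i(u+h\mathbf e_j)-\hat g_i(u))/h$, and put
$$\hat b_i(u)=\hat g_i(u)-\hat A_i(u)u,\qquad \hat b=\max_{i,\,u\in\mathcal U}\|\hat b_i(u)\|,\qquad \varepsilon=2\sqrt m\,BD^2h .$$
The quantities $\hat A_i$ and $\hat b_i$ estimate the partial derivatives of $\Phi_i$, which at $u=z/\rho$ are
$$\partial_z\Phi_i=A_i(u),\qquad \partial_\rho\Phi_i=b_i(u):=\bar g_i(u)-A_i(u)u .$$

**Lemma 4.2.** If $u\in\mathcal U$, $\|u'\|\le\lambda/a$ and $\|u'-u\|\le h$, then
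$$\|A_i(u')-\hat A_i(u)\|\le\varepsilon,\qquad a\|b_i(u')-\hat b_i(u)\|\le\lambda\varepsilon .$$

**Proof.** By Taylor's formula and (4.1), each column of $\hat A_i(u)-A_i(u)$ has norm at most $BD^2h$. Hence $\|A_i(u')-\hat A_i(u)\|\le(\sqrt m+1)BD^2h\le\varepsilon$. Next,
$$b_i(u')-\hat b_i(u)=\big(\bar g_i(u')+A_i(u')(u-u')-\bar g_i(u)\big)+\big(\bar g_i(u)-\hat g_i(u)\big)+\big(\hat A_i(u)-A_i(u')\big)u .$$
After multiplication by $a$, its norm is at most $\big(\frac34+\lambda(\sqrt m+1)\big)BD^2h$. This is at most $\lambda\varepsilon$ because $\lambda(\sqrt m-1)\ge\frac34$. ∎

We now seek functions $S_i(e_i)$ and supply rates $Q_i(\zeta)$, all homogeneous of degree two. Here $\zeta=[e_i;\zeta^w]\in\mathbb R^m$ stands for an increment of $z_i$. For some positive $\alpha,\Lambda,c$, we require
$$S_i(e_i)\ge\alpha\|e_i\|^2,\qquad \mathrm{Lip}(\nabla S_i)\le\Lambda,\tag{4.2a}$$
$$\nabla S_i(e_i)^\top\hat A_i(u)\,\zeta\le Q_i(\zeta)\qquad\text{for all }u\in\mathcal U,\ \zeta\in\mathbb R^m,\tag{4.2b}$$
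$$\sum_iQ_i(C_ie)\le-c\|e\|^2\qquad\text{for all }e\in\mathbb R^n.\tag{4.2c}$$
The unknown maps $f_i$ do not appear in (4.2). For quadratic $S_i$ and $Q_i$, it is a finite system of linear matrix inequalities.

**Remark 4.3.** The choice $Q_i(\zeta)=-\gamma_iS_i(e_i)+\pi_i\|\zeta^w\|^2$, with $\gamma_i,\pi_i\ge0$, makes (4.2b) a δ-ISS inequality. Condition (4.2c) then follows from
$$\alpha\gamma_j-\sum_{i\ne j:\ j\in N_i}\pi_i\ge c\quad\text{for all }j.$$
This is the continuous-time analogue of the small-gain condition of Zaker, Angeli and Lavaei (2025). □

## 5 Incremental GAS Certificate for the Dithered Network

We first show that the certificate is correct for every network in Definition 2.1.

**Theorem 5.1.** Let Assumption 4.1 hold, and let (4.2) have a solution with
$$\sigma:=c-\sqrt2\,\Lambda\,(a\hat b+2\lambda\varepsilon)>0.\tag{5.1}$$
Then, for every $\tau\le\tau_0$, the network (2.1) with dither (3.1) has unique solutions and is δ-GAS with the bound (3.13). The function $\sum_iS_i(x_i-x_i')$ is an incremental Lyapunov function for its period map.

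**Proof.** Fix $x,x'$ and put $e=x-x'$. The points $(C_ix,ar_i(x))$ and $(C_ix',ar_i(x'))$ lie in the convex cone $\|z\|\le(\lambda/a)\rho$. On this cone, $\Phi_i$ is continuous, and it is $C^1$ away from the apex. Integration along the segment between the two points gives
$$\bar f_i(x)-\bar f_i(x')=\int_0^1\Big(A_i(u_t)C_ie+a\,b_i(u_t)\big(r_i(x)-r_i(x')\big)\Big)dt,\qquad\|u_t\|\le\lambda/a .$$
Replace each $u_t$ by a nearest point of $\mathcal U$. Lemmas 2.2 and 4.2, together with (4.2b), give
$$\nabla S_i(e_i)^\top\big(\bar f_i(x)-\bar f_i(x')\big)\le Q_i(C_ie)+\Lambda\|e_i\|\,(a\hat b+2\lambda\varepsilon)\,r_i(e).$$
By the Cauchy–Schwarz inequality, $\sum_i\|e_i\|r_i(e)\le\sqrt2\|e\|^2$. Summing over $i$ and using (4.2c) proves (3.12) for $V=\sum_iS_i$. Theorem 3.2 and Corollary 3.3 complete the proof. ∎

We next show that the test finds a certificate whenever the corresponding model-based method has one.

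**Theorem 5.2.** Suppose that the $f_i$ are $L$-Lipschitz. Suppose also that the undithered network admits degree-two homogeneous $S_i,Q_i$ satisfying (4.2a), (4.2c) and
$$\nabla S_i(x_i-x_i')^\top\big(f_i(z_i)-f_i(z_i')\big)\le Q_i(z_i-z_i')\quad\text{for all }z_i,z_i'.\tag{5.2}$$
Let
$$a\le\frac c{6\Lambda L},\qquad \varepsilon\le\frac c{4\Lambda(\Delta+5\lambda)} .$$
Then, under Assumption 4.1 and for every realization of the noise, the functions $S_i$ and $Q_i+\Lambda\varepsilon\|\cdot\|^2$ pass the test of Theorem 5.1 with $\sigma\ge c/2$.

**Proof.** Apply (5.2) to $z_i'=u+\xi$ and $z_i=u+\xi+t\zeta$. Take expectations, divide by $t^2$, and let $t\downarrow0$. This gives $\nabla S_i(e_i)^\top A_i(u)\zeta\le Q_i(\zeta)$. By Lemma 4.2, (4.2b) holds with the enlarged supply rates. Since $\sum_i\|C_ie\|^2\le\Delta\|e\|^2$, (4.2c) holds with $c-\Lambda\Delta\varepsilon$ in place of $c$.

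The map $\rho\mapsto\Phi_i(z,\rho)$ is $L$-Lipschitz. Hence $\|b_i\|\le L$ and $a\hat b\le aL+\lambda\varepsilon$. It follows that
$$\sigma\ge c-\Lambda\Delta\varepsilon-\sqrt2\Lambda(aL+3\lambda\varepsilon)\ge c/2 .\qquad ∎$$

**Algorithm 1** (δ-GAS certificate from noisy data).

1. Choose $a$ and $h$, and then $\tau_e$ and $\rho$ according to Assumption 4.1.
2. Run the experiments and compute $\hat A_i$ and $\hat b$.
3. Search for a solution of (4.2) and (5.1). If one is found, return the $S_i$ and $\tau_0$.
4. Otherwise, halve $a$, reduce $h$ so that $\varepsilon$ is halved, and repeat.

The algorithm never uses $L$. If the hypotheses of Theorem 5.2 hold with quadratic $S_i$ and $Q_i$, Step 3 is a semidefinite feasibility problem and the algorithm terminates.

### 5.1 Sample Complexity Analysis

Several subsystems can be tested in one run, provided that no set $N_l$ meets the sets $N_i$ of two of them. The initial condition is then still admissible. Each subsystem conflicts in this way with fewer than $(m\Delta)^2$ others. A greedy coloring therefore shows that
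$$(m\Delta)^2(m+1)\Big(1+\frac{2\lambda}{ah}\Big)^m$$
runs of the network suffice. With $a$ and $h$ as large as Theorem 5.2 allows, this number depends only on $m,\Delta,K,L$ and $\Lambda/c$. The period $\tau_0$ and the bound (3.13) likewise do not involve $M$.

## 6 Necessity of a Space-Filling Dither

We now return to arbitrary dithers. The obstruction already appears for a single system, so we take $M=1$, $z=x\in\mathbb R^m$ and $r_1(x)=\|x\|$.

We use the following result of De Philippis and Rindler (2016, Corollary 1.13). *Let $T$ be a finite $\mathbb R^{d\times d}$-valued measure on an open subset of $\mathbb R^d$, and suppose that its row-wise divergence is a finite measure. Then $dT/d|T|$ has rank at most $d-1$ almost everywhere with respect to the singular part of $|T|$.*

The next lemma is a dual form of this statement. It is closely related to the results of Alberti, Bate and Marchese (2023) on closability of the divergence.

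**Lemma 6.1.** Let $\nu$ be a probability measure on an open ball $\Omega\subset\mathbb R^d$, and let its singular part $\nu_s$ have mass $\eta>0$. For every $\delta>0$, there is $G\in C_c^\infty(\Omega;\mathbb R^d)$ with
$$\sup\|G\|\le\delta,\qquad \sup\|\nabla G\|\le1,\qquad \int\operatorname{div}G\,d\nu>\eta/2,$$
where $\nabla G$ denotes the Jacobian.

**Proof.** Suppose not. Then the functional $G\mapsto\int\operatorname{div}G\,d\nu$ is bounded by $\frac\eta2\max\{\delta^{-1}\sup\|G\|,\ \sup\|\nabla G\|\}$. The Hahn–Banach and Riesz theorems give finite measures $\pi$ and $\Theta$ such that
$$\int\operatorname{div}G\,d\nu=\int G\cdot d\pi+\int\nabla G:d\Theta ,$$
and the mass of $\Theta$ in the nuclear norm is at most $\eta/2$.

The measure $T=I\nu-\Theta$ has divergence $-\pi$. Let $P$ be the density of $\Theta$ with respect to $\nu_s$ in the Lebesgue decomposition. The corresponding density of $T$ is $I-P$. By the quoted result, $I-P$ is a singular matrix $\nu_s$-almost everywhere. Thus $P$ has eigenvalue $1$ and nuclear norm at least $1$. The mass of $\Theta$ is then at least $\eta$, a contradiction. ∎

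**Theorem 6.2.** Let $\omega$ be any dither and let $a\in(0,1)$. Suppose that, for some unit vector $p$, the law of
$$\frac{p+a\omega(s)}{\|p+a\omega(s)\|},\qquad s\text{ uniform on }[0,1],$$
has a singular part of mass $\eta>0$ with respect to surface measure on the sphere. Put
$$L=2+\frac{2m}\eta\Big(1+\frac1{1-a}\Big).$$
Then, for every $\delta\in(0,1]$ and every sufficiently small $\tau$ (depending on $\delta$), there is an $L$-Lipschitz map $f$, homogeneous of degree one and smooth away from the origin, such that
$$\|f(z)+z\|\le\delta\|z\|\quad\text{for all }z$$
and the dithered system (2.1) is not δ-GAS.

**Proof.** Choose orthonormal coordinates $x=(y,\chi)\in\mathbb R^{m-1}\times\mathbb R$ with $p=(0,1)$, and write $\omega=(\omega_y,\omega_\chi)$. Let $\nu$ be the law of
$$U(s)=\frac{a\omega_y(s)}{1+a\omega_\chi(s)} .$$
Central projection is a diffeomorphism from the open hemisphere onto $\mathbb R^{m-1}$, so $\nu$ has singular mass $\eta$. It is supported in the open ball $\Omega$ of radius $1/(1-a)$. After scaling, Lemma 6.1 provides $G\in C_c^\infty(\Omega;\mathbb R^{m-1})$ with
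$$\|G\|\le\delta/3,\qquad \|\nabla G\|\le2m/\eta,\qquad \int\operatorname{div}G\,d\nu>m .$$
For a vector $q$ with $\|q\|\le2\delta/3$, define
$$f(y,\chi)=\big(-y+\chi G(y/\chi)+\chi q,\ -\chi\big),$$
where the term containing $G$ is zero for $\chi\le0$. This map is homogeneous, smooth away from the origin and $L$-Lipschitz. It satisfies $\|f(z)+z\|\le\delta\|z\|$.

We choose $q$ so that the ray through $p$ is invariant under the period map. Let $(y_q,\chi_q)$ be the solution starting at $p$. During one period it stays within $O(\tau)$ of $p$. Since $\omega$ has zero mean,
$$\frac{y_q(\tau)}\tau\ \longrightarrow\ q+\int_0^1(1+a\omega_\chi)\,G(U)\,ds\qquad\text{as }\tau\to0,$$
uniformly in $q$. The integral has norm at most $\delta/3$. For small $\tau$, the continuous map $q\mapsto q-y_q(\tau)/\tau$ therefore sends the ball $\|q\|\le2\delta/3$ into itself. Brouwer's theorem gives $q$ with $y_q(\tau)=0$. For this $q$, $F(p)$ is a positive multiple of $p$.

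The amplitude $a\|x\|$ has zero derivative in $y$ at $p$. Consequently, the Jacobian of $F$ at $p$ preserves $\mathbb R^{m-1}\times\{0\}$. Its restriction $J$ is the transition matrix over $[0,\tau]$ of
$$\dot Y=\Big(-I+\nabla G\Big(\frac{y_q+a\omega_y}{\chi_q+a\omega_\chi}\Big)\Big)Y .$$
By Liouville's formula,
$$\tau^{-1}\log\det J\ \longrightarrow\ \int\operatorname{div}G\,d\nu-(m-1)>1 .$$
Thus $\det J>1$ for small $\tau$. The Jacobian of $F$ is constant along rays, so $\mathrm{Lip}(F^k)\ge\|J^k\|\to\infty$. This contradicts (2.2). ∎

By a *certification procedure* we mean a deterministic rule that performs finitely many, possibly adaptive, experiments. Each experiment evaluates $f$ at a point, or records a finite-time response to a bounded injected signal, with an unknown error of norm at most $\mathsf d>0$. The procedure may then output some $\tau_0>0$ and declare (2.1) δ-GAS for all $\tau\le\tau_0$.

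**Corollary 6.3.** Let $\omega$, $a$ and $L$ be as in Theorem 6.2. A procedure whose declarations are correct for all $L$-Lipschitz homogeneous systems cannot certify $f(z)=-z$, even when the actual measurement errors are zero.

**Proof.** Suppose it does. By Grönwall's inequality, there is $\delta\in(0,1]$ such that every $f$ with $\|f(z)+z\|\le\delta\|z\|$ reproduces the finitely many recorded outcomes to within $\mathsf d$. With suitable errors, the procedure makes the same declaration for each such $f$. Theorem 6.2 supplies one for which the declaration is false. ∎

**Remark 6.4.** The hypothesis of Theorem 6.2 holds with $\eta=1$ whenever the range of $\omega$ has zero $(m-1)$-dimensional Hausdorff measure. This covers:

- $\omega=0$ and all finitely valued dithers, for $m\ge2$;
- all dithers of bounded variation, including periodic multisines, for $m\ge3$;
- all Hölder dithers with exponent greater than $1/(m-1)$.

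For $\omega\neq0$, we exclude only certificates that cover all small periods, as that of Theorem 5.1 does. For $\omega=0$, the period plays no role. □

**Remark 6.5.** The obstruction persists in discrete time. Take $\omega=0$, $q=-G(0)$ and $\tau\in(0,1)$ in the proof above. The map $x\mapsto x+\tau f(x)$ preserves the ray through $p$. Its transverse Jacobian $I+\tau(\nabla G(0)-I)$ has trace greater than $m-1$, so the map is not δ-GAS.

This difficulty is visible in Theorem 5.1 of Zaker, Angeli and Lavaei (2025). Its proof bounds the δ-ISS decrease expression on the whole unit sphere by a sampled optimum plus a Lipschitz correction. The expression is zero where $x_i=x_i'$ and $w_i=w_i'$, so a valid bound of that kind cannot be negative. □

## 7 A Random Dither with Finite Switching Rate

Section 6 rules out the periodic dithers that can be generated exactly in practice. A finite switching rate becomes possible if the guarantee is weakened to mean square and a Lipschitz bound is known. The idea is that of randomized smoothing in optimization (Nesterov and Spokoiny 2017).

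**Theorem 7.1.** Let the hypotheses of Theorem 5.1 hold, and suppose that each $f_i$ is $K$-Lipschitz. Replace $\omega(t/\tau)$ in (2.1) by $\xi_k$ on $[k\tau,(k+1)\tau)$, where the $\xi_k$ are independent copies of $\xi$. For $\tau\le\tau_0$, any two solutions with deterministic initial states and the same sequence $(\xi_k)$ satisfy
$$\mathbb E\|x(t)-x'(t)\|^2\le25(\Lambda/\alpha)\exp(-\sigma t/\Lambda)\,\|x(0)-x'(0)\|^2 .$$

**Proof.** Consider one period, with dither value $\xi$, and use the notation of the proof of Theorem 3.2. As there, $\mathrm{Lip}(u_i)\le v$. Put $\ell=\tau K\lambda$. Since $R+2\ge5$, we have $K\lambda\le H/(10m)$.

Apply the Lipschitz bound to the integral equations and use Lemma 2.2(b). For two initial states and the same $\xi$, this gives
$$\|x_i(s)-x_i'(s)-e_i\|\le2\tau K(\lambda+1)\varrho_i\le3\ell\varrho_i.\tag{7.1}$$
For one initial state and two dither values, it gives $\|x_i(s;\xi)-x_i(s;\tilde\xi)\|\le2\tau K\rho_i\|\xi-\tilde\xi\|$.

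Fix $i$ and $s$, and let $T(\xi)=\xi+u_i(s;\xi)-u_i(0)$. The map $T-\mathrm{id}$ is $2\ell$-Lipschitz and bounded by $v$ on the unit ball. Extend it to $\mathbb R^m$ by composing with the projection onto that ball. The density $\varphi$ of $\xi$ is a product of tent functions, and $\int\|\nabla\varphi\|\le D\sqrt m$. Changing variables by the bi-Lipschitz maps $\mathrm{id}+t(T-\mathrm{id})$, $t\in[0,1]$, we bound the $L^1$ distance between the densities of $\xi$ and $T(\xi)$ by
$$\int|\varphi-(\varphi\circ T)\det\nabla T|\le(1-2\ell)^{-m}\big(vD\sqrt m+(1+2\ell)^m-1\big)\le2\sqrt m\,\tau H.\tag{7.2}$$

Define $\psi(p)=f_i(z_i(0)+\rho_ip)-f_i(z_i'(0)+\rho_i'p)$. Then $\mathbb E\psi(\xi)=\bar f_i(x)-\bar f_i(x')$, and $\|\psi(p)\|\le2K\lambda\varrho_i$ for $\|p\|\le2$.

We have $z_i(s)+\rho_i\xi=z_i(0)+\rho_iT(\xi)$. By (7.1), the point $z_i'(s)+\rho_i'\xi$ lies within $(3\ell\lambda+v)\varrho_i$ of $z_i'(0)+\rho_i'T(\xi)$. Together with (7.2), this gives
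$$\begin{aligned}&\big\|\mathbb E\big(f_i(z_i(s)+\rho_i\xi)-f_i(z_i'(s)+\rho_i'\xi)\big)-\big(\bar f_i(x)-\bar f_i(x')\big)\big\|\\&\qquad\le\big(K(3\ell\lambda+v)+4\sqrt mK\lambda\tau H\big)\varrho_i\ \le\ \tau H^2\varrho_i .\end{aligned}$$
Integrating over $s$, we obtain
$$\big\|\mathbb Ee^+-e-\tau\big(\bar f(x)-\bar f(x')\big)\big\|\le\sqrt2\,\tau^2H^2\|e\|.$$
Moreover, (7.1) implies (3.9) for every $\xi$. Thus (3.14) holds in conditional expectation over each period, and the proof ends as in Corollary 3.3. ∎

In this setting, the data can also be collected at a finite switching rate. Keeping $k$ terms of (3.1) changes $\omega$ by at most $2^{-k}$. By the argument following (7.1), it changes $\hat g_i$ by at most $2K2^{-k}$, which can be counted as noise.

## 8 Case Study: Controlled Duffing Oscillator Network

The closed-loop ring of Zaker, Angeli and Lavaei (2025) is the Euler discretization, with step $0.01$, of
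$$f^0(x_i,w_i)=\begin{bmatrix}-97x_{i,1}+x_{i,2}\\-x_{i,1}-97x_{i,2}+\|x_i\|+0.1w_i\end{bmatrix},\qquad w_i=x_{i-1,1}.$$
We consider rings of any size $M\ge2$ with $f_i=f^0+\phi_i$. The $\phi_i$ are arbitrary Borel maps, homogeneous of degree one, with $\|\phi_i(z)\|\le0.05\|z\|$. An example is the load-dependent dry friction term $-0.05|w_i|\operatorname{sgn}(x_{i,2})$ in the second equation. Here $m=3$, $\Delta=2$, $\lambda=2\sqrt3$, and we may take $K=99$.

**Without dither.** The synchronous motion of the nominal ring has an invariant ray at an angle $\vartheta$ satisfying $0.1\cos^2\vartheta+\cos\vartheta=1$. Let $\mathbf n$ be a unit normal to this ray. Let $\phi_i(z_i)$ be $\mathbf n$ times the value $200\,\mathbf n^\top x_i$ clipped to $[-\delta\|z_i\|,\delta\|z_i\|]$.

The ray remains invariant, and the transverse eigenvalue along it is at least $200-98.1>0$. For every $\delta\in(0,0.05]$, the ring therefore fails to be δ-GAS. Its Lipschitz bound does not depend on $\delta$, and its data approach the nominal data as $\delta\to0$.

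**With dither.** Take $a=0.1$, $\varepsilon=0.1$ and $S_i=\frac12\|e_i\|^2$, so that $\Lambda=1$. The nominal part satisfies (5.2) with
$$Q_i^0=-95.95\|e_i\|^2+0.05|\zeta^w|^2.$$
It contributes at most $1$ to $\|b_i\|$, because linear terms contribute nothing. On $\|u\|\le\lambda/a$, the average of $\phi_i$ has norm at most $0.05(\lambda/a+1)<1.783$. By (3.2), its Jacobian has norm at most $10.7$. Hence $a\|b_i\|\le37.4$.

For every data set satisfying Assumption 4.1, (4.2) therefore holds with $Q_i=Q_i^0+10.8\|\zeta\|^2$ and $c=74.3$. Condition (5.1) holds with
$$\sigma\ge74.3-\sqrt2\,(37.4+3\lambda\varepsilon)>19 .$$
Every ring in the class is certified under dither. This includes the discontinuous rings and those that are not δ-GAS without it.

These figures are analytical. Our worst-case constants give $\tau_0$ of order $10^{-13}$ and a correspondingly fine grid, so numerical use would require sharper estimates.

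## 9 Conclusion

For continuous-time homogeneous networks of bounded degree, a space-filling dither at all subsystem arguments makes δ-GAS certifiable from finitely many noisy transitions. The certificate is global and deterministic, requires only a growth bound, and uses a number of experiments independent of the network size. Periodic dithers whose directions have a singular component cannot support such a certificate for all small periods, even for Lipschitz dynamics. With a Lipschitz bound, a random dither achieves the mean-square version at a finite switching rate.

Two questions remain open. One is to treat dithers that reach only some of the arguments, for example through the actuators. The other is to find the largest Hölder exponent of a dither that supports certification, which Theorem 6.2 bounds by $1/(m-1)$.
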